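\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,mdframed}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{Optimal Locality Sensitive Hashing in Schatten Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best exponent $\rho$ of data-independent locality sensitive hashing (LSH) for $n$ matrices of size $r\times d$, $r\le d$, under the Schatten $p$-norm with $1\le p<2$. For approximation $c$ and $rd\gg\ln n$, it is $1/c^2$ when $r\ll\sqrt{\ln n}$, it is $1/c^p$ when $\sqrt{\ln n}\ll r\ll \ln n$, and it is $\min\{1,b_p(r/(2\ln n))^{1-p/2}/c^p\}$ when $r\gg\ln n$. The constant $b_p$ is explicit, and all three values are exact up to $o(1)$. As a consequence, a database of $d\times d$ matrices of rank $o(\log n)$ can be searched in time $d^{O(1)}n^{1/c^p+o(1)}$ for every $c>1$. The earlier exponent of Kush, Nikolov and Tang (SoCG 2021), which holds for all ranks, is $O(1/c^{p/2})$. Our hash function follows the plan of Nguyen's LSH for $\ell_p$, with the $p$-stable projection replaced by a Gaussian map whose rare events reproduce the stable law.
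\end{abstract}

\section{Introduction}
In approximate near neighbor search we store $n$ points of a normed space so that, given a query within distance $1$ of some stored point, we can find a stored point within distance $c$. Locality sensitive hashing (LSH) solves this problem with about $n^{\rho}$ hash tables, where $\rho$ measures the quality of the hash family~\cite{HIM12}. For $\ell_p$ with $1<p<2$, Nguyen~\cite{Ngu13} obtained $\rho=O((\ln c)^2/c^p)$ by adapting the Euclidean scheme of~\cite{AI06}. The optimal value is $1/c^p+o(1)$~\cite{OWZ11,Ngu14}. Nguyen's hash function applies a $p$-stable projection and then carves the image into balls. The analysis of the carving needs only two inequalities, expressing uniform smoothness and convexity. The Schatten $p$-norm of a matrix, which is the $\ell_p$ norm of its singular values, satisfies both with the same constants~\cite{BCL94}. However, it has no $p$-stable projection, since it does not embed in $L_p$~\cite{McC67}. We ask how much this costs: for which matrices does the exponent $1/c^p$ survive?

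Earlier work suggests that little survives. For the trace norm ($p=1$) on $r\times r$ matrices, sketches of constant size need approximation $\Omega(\sqrt r/\log r)$~\cite{AKR15}, and hence so does LSH with constant collision probabilities. A linear sketch that estimates the Schatten $p$-norm within $1\pm\eps$ needs $r^{2-o(1)}$ measurements~\cite{Yan26}. Carving without any projection takes time exponential in $r^2$. The known way around these obstacles is to let the hash function depend on the database~\cite{ANNRW18a,ANNRW18b,KNT21}. This gives the exponent $O(1/c^{p/2})$ for matrices of any size~\cite[Theorem 3]{KNT21}, which is nontrivial once $c$ is a large enough constant.

We show that the exponent $1/c^p$ survives up to rank about $\ln n$, and no further. Let $\rho^*$ be the best exponent of data-independent LSH for $n$ matrices of size $r\times d$ with $r\le d$. For $1\le p<2$ we prove that, up to an additive $o(1)$,
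\begin{equation}\label{eq:main}
\rho^*=\begin{cases}
c^{-2} & \text{if } r=o(\sqrt{\ln n}) \text{ and } rd=\omega(\ln n),\\[2pt]
c^{-p} & \text{if } r=\omega(\sqrt{\ln n}) \text{ and } r=o(\ln n),\\[2pt]
\min\Big\{1,\ b_p\big(\frac{r}{2\ln n}\big)^{1-p/2}c^{-p}\Big\} & \text{if } r=\omega(\ln n),
\end{cases}
\end{equation}
where $b_p=\max_{z>0}z^{-p}\ln(1+z^2)$. For example, $b_1\approx0.805$, so LSH for the trace norm of large matrices starts to beat a linear scan at $c\approx0.569\sqrt{r/\ln n}$. The upper bound $c^{-p}$ depends only on the rank, and it gives a data structure for matrices of rank $o(\log n)$ and any size, with arbitrary queries (Corollary~\ref{cor:ann}). As far as we know, sublinear query time with subquadratic space was not previously available in this setting for $c$ close to $1$.

\section{Preliminaries}
Fix $p\in[1,2)$ and write $K=\ln n$. Asymptotic notation refers to $n\to\infty$, and constants may depend on $p$. For a real matrix $A$, let $s_1(A)\ge s_2(A)\ge\dots$ be its singular values and $\|A\|_q$ their $\ell_q$ norm. Thus $\|A\|_2$ is the Frobenius norm and $\|A\|_\infty$ is the operator norm. The Euclidean length of a vector is $|x|$. Running times count operations on real numbers.

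\begin{definition}
A random function $h$ on $\R^{r\times d}$ is $(c,p_1,p_2)$-sensitive if $\Pr[h(A)=h(B)]$ is at least $p_1$ whenever $\|A-B\|_p\le1$, and at most $p_2$ whenever $\|A-B\|_p\ge c$. Let $\rho^*$ be the infimum of $\ln(1/p_1)/\ln n$ over all $(c,p_1,1/n)$-sensitive functions.
\end{definition}

The choice $p_2=1/n$ is the one made in the data structure of~\cite{HIM12}. That structure uses $O(1/p_1)$ independent tables, and in each of them the query meets at most $np_2$ far points in expectation. By concatenation, any family with $p_1\ge n^{-o(1)}$ has $\ln(1/p_1)/\ln(1/p_2)\ge\rho^*-o(1)$. If we use $h$ with probability $\eta$ and the identity map otherwise, then $p_1$ and $p_2$ are both multiplied by $\eta$. Hence in upper bounds it is enough to get $p_2\le n^{-1+o(1)}$. Taking $h$ constant shows that $\rho^*\le1$.

We use H\"older's inequality for Schatten norms, Weyl's inequality $s_{i+j-1}(A+B)\le s_i(A)+s_j(B)$, and Mirsky's inequality $\sum_j(s_j(A)-s_j(B))^2\le\|A-B\|_2^2$. A Gaussian vector or matrix has independent $N(0,1)$ entries. The following properties are standard.

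\begin{fact}\label{fact:gauss}
Let $G\in\R^{a\times b}$ and $v\in\R^a$ be Gaussian.
\begin{itemize}
\item If $\Phi$ is $1$-Lipschitz in the Frobenius norm, then $\Pr[\Phi(G)\ge\E\Phi(G)+z]\le e^{-z^2/2}$ for $z\ge0$. Also $\E\|G\|_\infty\le\sqrt a+\sqrt b$.
\item For $0<\eps<1$, $\Pr[\,||v|^2-a|>\eps a]\le2e^{-\eps^2a/8}$.
\item For every $A\in\R^{a\times b}$,
\begin{equation}\label{eq:det}
\E\exp(-|v^TA|^2/2)=\prod_j(1+s_j(A)^2)^{-1/2}.
\end{equation}
\end{itemize}
\end{fact}

\section{The Hash Function}
The hash function is specified by a list of scales $\sigma_1,\dots,\sigma_J>0$. It multiplies the input by one Gaussian vector per scale and feeds the result to the Euclidean ball carving of~\cite{AI06}. The carving has parameters
$$t=\lceil K^{2/3}\rceil,\qquad M=\lceil K^{1/2}\rceil,\qquad w=\sqrt{tM/8},\qquad U=\lceil K(2\sqrt t)^t\rceil.$$
Figure~\ref{fig:alg} gives the full description. Since $U=n^{o(1)}$, the function can be sampled, stored and evaluated at cost $Jrd\,n^{o(1)}$.

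\begin{figure}[ht]
\begin{mdframed}
\paragraph{Sampling $h$}
\begin{enumerate}
\item Draw Gaussian vectors $v_1,\dots,v_J\in\R^r$.
\item For each $i\le M$, draw a Gaussian matrix $\Gamma_i\in\R^{t\times Jd}$ and uniform shifts $y_{i,1},\dots,y_{i,U}\in[0,4w]^t$. All choices are independent.
\end{enumerate}
\paragraph{Evaluating $h$ on $A\in\R^{r\times d}$}
\begin{enumerate}
\item Compute $x=L(A)=(\sigma_1v_1^TA,\dots,\sigma_Jv_J^TA)/\sqrt2\in\R^{Jd}$.
\item For each $i\le M$, find the first $j$ such that $\Gamma_ix/\sqrt t$ is at Euclidean distance less than $w$ from a point $y\in y_{i,j}+4w\Z^t$. Set $g_i(x)=(j,y)$, or $g_i(x)=\bot$ if there is no such $j$. Output $g(x)=(g_1(x),\dots,g_M(x))$.
\end{enumerate}
\end{mdframed}
\caption{\label{fig:alg}The hash function $h=g\circ L$.}
\end{figure}

The mean of $|L(A)|^2$ is a multiple of $\|A\|_2^2$, so $L$ does not estimate $\|A\|_p$. Collisions, however, are governed by the rare event that the vectors with large scales are nearly orthogonal to the leading singular directions of $A-B$. We will choose the scales so that the probability of this event reflects $\|A-B\|_p$.

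\section{Analysis}
Because we rely on rare values of $|L(A)|$, we need the collision probability of $g$ at all distances simultaneously. The next lemma is a variant of the analysis in~\cite{AI06}.

\begin{lemma}\label{lem:euclid}
Let $u=|x-x'|$. Then $\Pr[g(x)=g(x')]\le n^{o(1)}e^{-\min(u^2,K)}$. If $u^2\le K$, then also $\Pr[g(x)=g(x')]\ge n^{-o(1)}e^{-u^2}$. The $o(1)$ terms depend only on $n$.
\end{lemma}
\begin{proof}
Take two points of $\R^t$ at distance $\delta$. Let $I$ be the volume of the intersection of the balls of radius $w$ around them, divided by the volume of one ball. With infinitely many shifts, the two points get the same value with probability $I/(2-I)\in[I/2,I]$. One shift covers a given point with probability at least $(2\sqrt t)^{-t}$. So stopping after $U$ shifts changes the collision probability by at most $2e^{-K}$.

If $\delta\ge2w$ then $I=0$. Otherwise the intersection lies in a ball of radius $\sqrt{w^2-\delta^2/4}$, so
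$$I\le(1-\delta^2/(4w^2))^{t/2}\le e^{-\delta^2/M}.$$
The intersection also contains two cones of height $w-\delta/2$ over a $(t-1)$-dimensional ball of that radius. We compare them with the cylinder circumscribed about a ball of radius $w$. When $\delta^2\le2K$ we have $\delta/w=o(1)$, and this gives
$$I\ge\frac1t\Big(1-\frac{\delta}{2w}\Big)\Big(1-\frac{\delta^2}{4w^2}\Big)^{(t-1)/2}\ge\frac1{2t}e^{-(1+o(1))\delta^2/M}.$$

Now let $\delta=|\Gamma_i(x-x')|/\sqrt t$ and $\eps=K^{-1/20}$. For large $n$, we have $|\delta^2-u^2|\le\eps u^2$ except with probability $2e^{-\eps^2t/8}\le2e^{-K/M}$. Therefore $\Pr[g_i(x)=g_i(x')]$ is at most $5e^{-(1-\eps)\min(u^2,K)/M}$, and for $u^2\le K$ it is at least $\frac1{9t}e^{-(1+o(1))u^2/M}$. Raising these bounds to the power $M$ proves the lemma, as $(9t)^M=n^{o(1)}$.
\end{proof}

To a list of scales we associate the functions
$$f(s)=\frac12\sum_{k=1}^J\ln(1+\sigma_k^2s^2),\qquad F(A)=\sum_jf(s_j(A)).$$

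\begin{lemma}\label{lem:collision}
For all matrices $A,B$,
$$n^{-o(1)}\big(e^{-F(A-B)}-1/n\big)\le\Pr[h(A)=h(B)]\le n^{o(1)}\big(e^{-F(A-B)}+1/n\big).$$
In particular, if $F(A)\le\rho K$ for $\|A\|_p\le1$ and $F(A)\ge K$ for $\|A\|_p\ge c$, then $\rho^*\le\rho+o(1)$.
\end{lemma}
\begin{proof}
Let $u=|L(A-B)|$. By~(\ref{eq:det}) and independence, $\E e^{-u^2}=e^{-F(A-B)}$. Average Lemma~\ref{lem:euclid} over $u$, using $e^{-\min(u^2,K)}\le e^{-u^2}+1/n$ and $e^{-u^2}\mathbf 1[u^2\le K]\ge e^{-u^2}-1/n$. The last claim follows if $\rho K\le K-1$, and otherwise it follows from $\rho^*\le1$.
\end{proof}

The following lemma takes the place of $p$-stability. It makes $e^{-F(A)}$ agree with $e^{-\lambda\|A\|_p^p}$ up to a constant factor for each nonzero singular value.

\begin{lemma}\label{lem:scales}
For every $\lambda>0$ and $H\ge1$ there is an explicit list of $J=O(H^{2/(2-p)})$ scales such that
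$$\min(\lambda s^p,H)-1\le f(s)\le\lambda s^p\qquad\text{for all }s\ge0.$$
\end{lemma}
\begin{proof}
Let $a=2/p\in(1,2]$ and $C_p=\frac12\int_0^\infty\ln(1+x^{-a})\,dx<\infty$. Define $\sigma$ by $C_p\sigma^p=\lambda$ and set
$$\sigma_k=\sigma\,(k-1/2)^{-1/p}.$$
Fix $s>0$ and let $\psi(x)=\frac12\ln(1+\sigma^2s^2x^{-a})$. Then $\int_0^\infty\psi=\lambda s^p$, and $f(s)$ is a midpoint sum for this integral:
$$\lambda s^p-f(s)=\sum_{k=1}^Je_k+\int_J^\infty\psi,\qquad e_k=\int_{k-1}^k\psi-\psi(k-1/2).$$
With $\theta=\sigma^2s^2/(x^a+\sigma^2s^2)\in(0,1)$ we have
$$\psi'(x)=-\frac{a\theta}{2x}\in\Big[-\frac1x,0\Big],\qquad \psi''(x)=\frac{a\theta+a^2\theta(1-\theta)}{2x^2}\in\Big[0,\frac3{2x^2}\Big].$$
Convexity gives $e_k\ge0$, which proves the upper bound on $f$. The bound on $\psi'$ gives $e_1\le\int_0^{1/2}\ln\frac1{2x}\,dx=\frac12$. For $k\ge2$, the error of the midpoint rule is at most $\frac1{24}\max_{[k-1,k]}\psi''\le\frac1{16(k-1)^2}$. Hence $\sum_ke_k\le\frac12+\frac{\pi^2}{96}<\frac23$. If $\lambda s^p\le H$, then
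$$\int_J^\infty\psi\le\frac{(H/C_p)^aJ^{1-a}}{2(a-1)}\le\frac13$$
for some $J=O(H^{a/(a-1)})=O(H^{2/(2-p)})$. This proves the lower bound when $\lambda s^p\le H$. It extends to larger $s$ because $f$ is increasing.
\end{proof}

For $p=1$ and $J=\infty$ these scales give $f(s)=\frac12\ln\cosh(2\lambda s)$, and the identity $\E e^{-|L(A)|^2}=e^{-F(A)}$ is the Cameron--Martin formula for Brownian motion~\cite{CM44}. The functions $e^{-F}$ are also known as characteristic functions of rotation invariant random arrays~\cite{Ald81}. We now apply them to matrices of small rank.

\begin{lemma}\label{lem:mid}
For all $r,d$ and $c>1$, we have $\rho^*\le(1+r/K)c^{-p}+o(1)$. The same collision bounds hold for matrices of any size, for all pairs whose difference has rank at most $r$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:scales} with $H=K+r$ and $\lambda=H/c^p$. If $\|A\|_p\le1$ then $F(A)\le\lambda$. If $\|A\|_p\ge c$ and $A$ has rank at most $r$, then $F(A)\ge\sum_j\min(\lambda s_j(A)^p,H)-r\ge H-r=K$. Now use Lemma~\ref{lem:collision}.
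\end{proof}

\begin{corollary}\label{cor:ann}
Fix $c>1$. Any $n$ matrices of size $d\times d$ and rank at most $r=o(\log n)$ can be preprocessed in time and space $d^{O(1)}n^{1+1/c^p+o(1)}$ so that the following holds. Given a query $Q$ of any rank within Schatten $p$-distance $1$ of the database, a database matrix within distance $c$ of $Q$ is found with probability at least $2/3$ in time $d^{O(1)}n^{1/c^p+o(1)}$.
\end{corollary}
\begin{proof}
We reduce to queries of small rank. Assume $r\ge1$, and let $m=\lceil\sqrt{rK}\rceil=o(K)$ and $\delta=2(r/m)^{1/p}$. Then $\delta=o(1)$ and $1/\delta=n^{o(1)}$. Write $Q=Q_0+T$, where $Q_0$ keeps the top $m+r$ terms of the singular value decomposition. If $A^*$ is a database matrix with $\|Q-A^*\|_p\le1$, Weyl's inequality gives $\|T\|_\infty\le s_{m+1}(Q-A^*)\le m^{-1/p}$.

Let $A$ be any database matrix. Let $\Pi$ project onto the orthogonal complement of the column space of $Q_0$ within the sum of the column spaces of $Q_0$ and $A$. Define $\Pi'$ in the same way for rows. Both have rank at most $r$, so $T'=(I-\Pi)T(I-\Pi')$ satisfies $\|T-T'\|_p\le2r^{1/p}\|T\|_\infty\le\delta$. The row and column spaces of $T'$ are orthogonal to those of $Q_0-A$, so $\|Q_0-A+T'\|_p^p=\|Q_0-A\|_p^p+\|T'\|_p^p$. Therefore
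\begin{equation}\label{eq:tail}
\Big|\,\|Q-A\|_p-\big(\|Q_0-A\|_p^p+\|T\|_p^p\big)^{1/p}\Big|\le2\delta.
\end{equation}

Let $c'=c/(1+5\delta)$. For each positive multiple of $\delta$ up to $1+3\delta$, build the tables of~\cite{HIM12} for that radius and approximation $c'$, using Lemma~\ref{lem:mid} with rank bound $m+2r=o(K)$. Here $J=K^{O(1)}$, so the costs are as stated. Query all radii with $Q_0$ and return the answer closest to $Q$. By~(\ref{eq:tail}), $x=\|Q_0-A^*\|_p$ satisfies $(x^p+\|T\|_p^p)^{1/p}\le1+2\delta$. Some radius lies in $[x,x+\delta]$, and with probability at least $2/3$ it returns $A$ with $\|Q_0-A\|_p\le c'(x+\delta)$. By~(\ref{eq:tail}) again, $\|Q-A\|_p\le c'(1+2\delta)+c'\delta+2\delta\le c$.
\end{proof}

When $r$ is much larger than $K$, the hardest far pairs have many small singular values. One extra scale handles them. From now on let
$$R=\Big(\frac r{2K}\Big)^{1-p/2}c^{-p}.$$

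\begin{lemma}\label{lem:large}
If $r=\omega(K)$, then $\rho^*\le\min(1,b_pR)+o(1)$, uniformly in $c>1$.
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1/2)$. Take the scales of Lemma~\ref{lem:scales} with $H=4K/\eps$ and $\lambda=H/(\eps c^p)$, and add a scale $\sigma_0$ with
$$\sigma_0^2=\frac{2Kr^{2/p-1}}{(1-\eps)^3c^2}.$$
Suppose $\|A\|_p\ge c$, and call a singular value $s$ large if $\sigma_0^2s^2\ge\eps$. For large $s$ and $y=\min(\lambda s^p,H)$ we have $f(s)\ge\eps/4+\max(0,y-1)\ge\eps y/4$. So if the large values contribute at least $\eps c^p$ to $\|A\|_p^p$, then $F(A)\ge\eps H/4=K$. Otherwise the remaining values contribute at least $(1-\eps)c^p$. By H\"older's inequality their squares sum to at least $(1-\eps)^2c^2r^{1-2/p}$. Each of them has $f(s)\ge(1-\eps)\sigma_0^2s^2/2$, so again $F(A)\ge K$.

Now suppose $\|A\|_p\le1$. Since $\ln(1+z^2)\le b_pz^p$,
$$F(A)\le\frac{b_p\sigma_0^p}2+\lambda=K\Big((1-\eps)^{-3p/2}b_pR+\frac4{\eps^2c^p}\Big).$$
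The last term is $o(R)$ because $r=\omega(K)$. Apply Lemma~\ref{lem:collision} and $\rho^*\le1$, and let $\eps\to0$.
\end{proof}

For very small $r$ we can do better than $c^{-p}$. The unit ball is then close to a union of $n^{o(1)}$ ellipsoids, and we can afford to guess the right one.

\begin{lemma}\label{lem:small}
If $r=o(\sqrt K)$ and $c>1$ is fixed, then $\rho^*\le c^{-2}+o(1)$.
\end{lemma}
\begin{proof}
Let $\mathcal B_q$ be the unit ball of $\|\cdot\|_q$ in $\R^{r\times r}$. Saint Raymond~\cite{SR84} showed that $\Vol(\mathcal B_q)^{1/r^2}=\Theta(r^{-1/2-1/q})$ for each fixed $q\in[1,\infty]$. Set $q=p/(2-p)$, fix $0<\eps<\min(1,c^2-1)$, and let $\delta=\eps r^{-1/q}$. Let $\mathcal N$ be a maximal set of positive semidefinite matrices in $\mathcal B_q$ that is $\delta$-separated in the operator norm. Since $\delta\mathcal B_\infty\subset\mathcal B_q$,
$$|\mathcal N|\le\Vol(2\mathcal B_q)/\Vol(\tfrac\delta2\mathcal B_\infty)\le(O(1)/\eps)^{r^2}=n^{o(1)}.$$
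Choose $P\in\mathcal N$ uniformly, and replace $L$ in Figure~\ref{fig:alg} by the map into $\R^{rd}$ given by
$$L_P(A)=c^{-1}\sqrt{(1+\eps)K}\,(P+\delta I)^{-1/2}A.$$
We have $\frac1{2q}+\frac12=\frac1p$ and $\|P+\delta I\|_q\le1+\eps$. H\"older's inequality therefore gives $\|A\|_p^2\le(1+\eps)\|(P+\delta I)^{-1/2}A\|_2^2$. So $\|A\|_p\ge c$ implies $\|L_P(A)\|_2^2\ge K$ for every $P$.

If $\|A\|_p\le1$, then $P_A=(AA^T)^{1-p/2}$ lies in $\mathcal B_q$, and $A=P_A^{1/2}A'$ for a matrix $A'$ with $\|A'\|_2^2=\|A\|_p^p\le1$. Some $P\in\mathcal N$ has $P+\delta I\succeq P_A$. For this $P$ the matrix $(P+\delta I)^{-1/2}P_A^{1/2}$ is a contraction, so $\|L_P(A)\|_2^2\le(1+\eps)K/c^2$. Lemma~\ref{lem:euclid} gives $p_2\le n^{-1+o(1)}$ and $p_1\ge n^{-(1+\eps)/c^2-o(1)}$. Let $\eps\to0$.
\end{proof}

\section{The Lower Bound}
As in~\cite{OWZ11}, we perturb a point by a near noise and by a far noise, and compare the two through their Fourier transforms. For a random matrix $X$ with the same law as $-X$, write $\chi_X(\xi)=\E e^{i\langle\xi,X\rangle}\in\R$, where $\langle\xi,X\rangle=\operatorname{tr}(\xi^TX)$. All noises below have this symmetry. The averaging over translations in the next proof goes back to~\cite{AMM85}.

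\begin{lemma}\label{lem:compare}
Let $X,Y\in\R^{r\times d}$ be symmetrically distributed, with $\Pr[\|X\|_p<1]>1/2$ and $\Pr[\|Y\|_p\le c]<1/n$. Suppose that for all $\xi$,
$$\chi_Y(\xi)\ge e^{-\Psi(\xi)},\qquad\chi_X(\xi)\le e^{-\Lambda(\Psi(\xi))},$$
where $\Psi\ge0$ is continuous and $\Lambda$ is concave and nondecreasing with $\Lambda(0)=0$. Then $\rho^*\ge\min(1,\Lambda(K)/K)-(\ln6)/K$.
\end{lemma}
\begin{proof}
Choose $\eta>0$ so that $\Pr[\|X\|_p\le1-\eta]\ge1/2$ and $\Pr[\|Y\|_p<c+\eta]\le1/n$. Let $h$ be $(c,p_1,1/n)$-sensitive. The kernel $\kappa(A,B)=\Pr[h(A)=h(B)]$ is positive semidefinite. We first make it translation invariant and continuous.

Let $\mathcal L=\delta\Z^{r\times d}$ with $\delta=\eta/(rd)$. For $B\in\mathcal L$, average $\kappa(A,A+B)$ over $A\in\mathcal L\cap[-N,N]^{r\times d}$. Along a subsequence of $N\to\infty$ these averages converge for all $B$, to a limit $\phi_0(B)$. A fixed translation changes only a vanishing fraction of the box, so $\phi_0(B-B')$ is the limit of the averages of $\kappa(A+B',A+B)$. Thus $\phi_0$ is positive definite on $\mathcal L$.

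Let $\Theta$ be uniform in $[0,1)^{r\times d}$, let $[A]=\delta\lfloor A/\delta+\Theta\rfloor$ entrywise, and put $\phi(A)=\E\phi_0([A])$. Since $[A]-[B]$ has the law of $[A-B]$, the function $\phi$ is positive definite on $\R^{r\times d}$. It is continuous and $\phi(0)=1$. By Bochner's theorem, $\phi(A)=\E e^{i\langle\Xi,A\rangle}$ for some random matrix $\Xi$.

We have $0\le\phi\le1$ and $\|[A]-A\|_p\le\eta$. Hence $\phi(A)\ge p_1$ for $\|A\|_p\le1-\eta$, and $\phi(A)\le1/n$ for $\|A\|_p\ge c+\eta$. With $S=\Psi(\Xi)$, Fubini's theorem gives
$$\E e^{-S}\le\E\chi_Y(\Xi)=\E\phi(Y)\le2/n,\qquad \E e^{-\Lambda(S)}\ge\E\chi_X(\Xi)=\E\phi(X)\ge p_1/2.$$
Let $\gamma=\min(1,\Lambda(K)/K)$. The assumptions on $\Lambda$ imply $\Lambda(S)\ge\gamma\min(S,K)$. By Jensen's inequality,
$$p_1/2\le\E e^{-\gamma S}+n^{-\gamma}\le(2/n)^\gamma+n^{-\gamma}\le3n^{-\gamma},$$
which proves the lemma.
\end{proof}

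The far noise is allowed to fall short with probability only $1/n$. The three cases of~(\ref{eq:main}) correspond to three noises, which fall short with probabilities $e^{-\Omega(rd)}$, $e^{-\Omega(r^2)}$ and $e^{-\Omega(r)}$. In each of the next three proofs, $\eps\in(0,1/8)$ is fixed, $n$ is large, and $\eps\to0$ at the end.

\begin{lemma}\label{lem:lb1}
If $rd=\omega(K)$, then $\rho^*\ge c^{-2}-o(1)$.
\end{lemma}
\begin{proof}
Let $G\in\R^{r\times d}$ be Gaussian and $\mu=\E\|G\|_p$. With probability at least $1/2$ we have $\|G\|_2^2\ge rd/2$ and $\|G\|_\infty\le4\sqrt d$. Since $\|G\|_2^2\le\|G\|_p^p\|G\|_\infty^{2-p}$, it follows that $\mu=\Omega(r^{1/p}\sqrt d)$. The norm $\|\cdot\|_p$ is $r^{1/p-1/2}$-Lipschitz, so
$$\Pr[\,|\|G\|_p-\mu|\ge\eps\mu]\le2e^{-\Omega(\eps^2rd)}<1/n.$$
Apply Lemma~\ref{lem:compare} with $X=\frac G{(1+\eps)\mu}$, $Y=\frac{cG}{(1-\eps)\mu}$, $\Psi=-\ln\chi_Y$ and $\Lambda(x)=\big(\frac{1-\eps}{(1+\eps)c}\big)^2x$.
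\end{proof}

Next we use noise of low rank. Let $Z_m=G_1G_2$, where $G_1\in\R^{r\times m}$ and $G_2\in\R^{m\times d}$ are independent and Gaussian. Conditioning on $G_1$ and using~(\ref{eq:det}), we get for every $u>0$
\begin{equation}\label{eq:chi}
\chi_{uZ_m}(\xi)=\prod_j\big(1+u^2s_j(\xi)^2\big)^{-m/2}\le\big(1+u^2\|\xi\|_2^2\big)^{-m/2}.
\end{equation}
With probability at least $1-2e^{-2}$, both $\|G_1\|_\infty\le\sqrt r+\sqrt m+2$ and $\|G_2\|_\infty\le\sqrt d+\sqrt m+2$. So for large $r$ and $1\le m\le\eps^2r/4$,
\begin{equation}\label{eq:near}
\Pr\big[\|Z_m\|_p<(1+\eps)^2m^{1/p}\sqrt{rd}\,\big]>1/2.
\end{equation}

\begin{lemma}\label{lem:lb2}
If $r=\omega(\sqrt K)$ and $c>1$ is fixed, then $\rho^*\ge c^{-p}-o(1)$.
\end{lemma}
\begin{proof}
Let $k=\lfloor\eps^3r/9\rfloor$ and consider $Z_k=G_1G_2$. By Mirsky's inequality, $\Delta=(\sum_{j\le k}(s_j(G_1)-\sqrt r)^2)^{1/2}$ is a $1$-Lipschitz function of $G_1$. Moreover
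$$\E\Delta^2\le\E\|G_1^TG_1-rI\|_2^2/r=k(k+1).$$
So $\Delta\le3k$ except with probability $e^{-k^2/2}$. In that case at most $9k^2/(\eps^2r)\le\eps k$ of the $k$ singular values of $G_1$ are below $(1-\eps)\sqrt r$. The same holds for $G_2$ with $d$ in place of $r$. When both events occur, there is a subspace of dimension at least $(1-2\eps)k$ on which $Z_k$ stretches every vector by at least $(1-\eps)^2\sqrt{rd}$. Hence
$$\Pr\big[\|Z_k\|_p\le(1-4\eps)k^{1/p}\sqrt{rd}\,\big]\le2e^{-k^2/2}<1/n.$$
Take $Y=uZ_k$ and $X=uZ_m$, where
$$u=\frac c{(1-4\eps)k^{1/p}\sqrt{rd}},\qquad m=\Big\lfloor k\Big(\frac{1-4\eps}{(1+\eps)^2c}\Big)^p\Big\rfloor.$$
By~(\ref{eq:chi}) and~(\ref{eq:near}), Lemma~\ref{lem:compare} applies with $\Psi=-\ln\chi_Y$ and $\Lambda(x)=mx/k$.
\end{proof}

In the last case a Gaussian far noise would lose a constant factor for square matrices, because its singular values are spread out. Lemma~\ref{lem:compare} needs only a lower bound on $\chi_Y$, so we can use a mixture of Gaussians with nearly equal singular values instead. We build it from anticommuting matrices, a standard way to place Euclidean spaces inside Schatten classes (see e.g.~\cite{BRS15}).

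\begin{lemma}\label{lem:lb3}
If $r=\omega(K)$, then $\rho^*\ge\min(1,b_pR)-o(1)$, uniformly in $c>1$.
\end{lemma}
\begin{proof}
Fix $k$ so large that a Gaussian $v\in\R^k$ has $\E(|v|/\sqrt k)^p>1-\eps/2$. For $i\le k$ let
$$E_i=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(k-i)}.$$
These symmetric matrices anticommute and square to the identity. So all $2^k$ singular values of $\sum_iv_iE_i/\sqrt k$ equal $|v|/\sqrt k$. Let $D\in\R^{r\times d}$ consist of $\lfloor r/2^k\rfloor$ independent diagonal blocks of this form, padded with zeros. Then $\E\|D\|_2^2\le r$. Since $\|D\|_p^p$ is a sum of i.i.d.\ nonnegative variables with a fixed law, the Chernoff bound gives
$$\Pr[\|D\|_p^p\le(1-\eps)r]\le e^{-\Omega_\eps(r)}<1/n.$$
Let $Y=\tau O_1DO_2$, where $\tau^p=c^p/((1-\eps)r)$ and $O_1,O_2$ are independent uniformly random orthogonal matrices. Then $\Pr[\|Y\|_p\le c]<1/n$. Given $O_1$ and $O_2$, the variable $\langle\xi,Y\rangle$ is a centered normal. The mean of its variance is $\tau^2\|\xi\|_2^2\,\E\|D\|_2^2/(rd)$. By Jensen's inequality,
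$$\chi_Y(\xi)\ge e^{-\Psi(\xi)},\qquad\Psi(\xi)=\tau^2\|\xi\|_2^2/(2d).$$

Let $z_*$ attain the maximum defining $b_p$, let $\beta=(1-\eps)(1+\eps)^{-2p}$, and set $m=\lfloor2K\beta R/z_*^p\rfloor$. If $m=0$ then $R=O(1/K)$ and there is nothing to prove. Otherwise take $X=uZ_m$ with $1/u=(1+\eps)^2m^{1/p}\sqrt{rd}$. We have $m=O(K^{p/2}r^{1-p/2})=o(r)$, so~(\ref{eq:near}) holds. By~(\ref{eq:chi}), Lemma~\ref{lem:compare} applies with
$$\Lambda(x)=\frac m2\ln\Big(1+\frac{2du^2x}{\tau^2}\Big).$$
Substituting $u$ and $\tau$ gives $(2du^2K/\tau^2)^{p/2}=2K\beta R/m\ge z_*^p$. Therefore
$$\Lambda(K)\ge\frac m2\ln(1+z_*^2)=\frac m2b_pz_*^p\ge K\beta b_pR-O(1),$$
and $\beta\to1$ as $\eps\to0$.
\end{proof}

Lemmas~\ref{lem:lb1}, \ref{lem:lb2} and~\ref{lem:lb3} match Lemmas~\ref{lem:small}, \ref{lem:mid} and~\ref{lem:large} respectively. We have proved the following.

\begin{theorem}\label{thm:main}
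Fix $p\in[1,2)$ and $c>1$, and let $r\le d$ depend on $n$. Then $\rho^*$ is given by~(\ref{eq:main}) up to an additive $o(1)$. In the third case $c$ may also depend on $n$.
\end{theorem}

\begin{remark}
For $p>2$ and $d=\omega(r+K)$, nothing improves on hashing the Frobenius norm, which gives $\rho^*\le\min(1,r^{1-2/p}/c^2)+o(1)$. To see this, let $X$ be a Gaussian matrix divided by $(1+\eps)r^{1/p}\sqrt d$. Let $Y$ vanish outside one uniformly random row, which is a Gaussian vector times $c/((1-\eps)\sqrt d)$. By Jensen's inequality, Lemma~\ref{lem:compare} applies with $\Psi(\xi)=c^2\|\xi\|_2^2/(2(1-\eps)^2rd)$ and $\Lambda(x)=(\frac{1-\eps}{1+\eps})^2r^{1-2/p}c^{-2}x$. Its proof does not use $p<2$.
\end{remark}

\section{Discussion}
A stable law is more than LSH needs. It is enough to match its characteristic function within a factor $n^{o(1)}$, and for Schatten norms we match it within $e^{\mathrm{rank}}$. It would be interesting to find other norms with such an approximation. Theorem~\ref{thm:main} does not give the exact exponent in the windows $r=\Theta(\sqrt{\ln n})$ and $r=\Theta(\ln n)$. For $r=\alpha\ln n$ our bounds place it between $c^{-p}$ and $(1+\alpha)c^{-p}$. The lower bounds apply only to data-independent hashing, and we do not know whether a data-dependent scheme can remove the rank assumption from Corollary~\ref{cor:ann}.

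\end{document}
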